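# A short convergence proof for the rapid gradient penalty algorithm in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The aim of this paper is to give a short proof of the convergence theorem of Artsawang and Ungchittrakool [1] for the rapid gradient penalty algorithm (**RGPA**). This algorithm minimizes a convex function over the set of minimizers of another, both functions having Lipschitz continuous gradients. Under the hypotheses of [1] (solvability, conditions on the parameters, and the Attouch–Czarnecki summability condition), we show that the iterates converge weakly to a solution and that the objective values converge to the optimal value. The proof makes the penalized functions nonnegative by adding constants, and then applies one elementary inequality for a gradient step on a nonnegative function. It needs no energy combining values with distances and no summability of the squared increments.

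*Keywords:* Gradient penalty algorithm, constrained convex minimization, Fenchel conjugate, weak convergence

2010 *Mathematics Subject Classification.* 65K05, 65K10, 90C25.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $f,g:\mathcal H\to\mathbb R$ are convex, Fréchet differentiable functions whose gradients have Lipschitz constants $L_f>0$ and $L_g>0$. The problem under study is

$$\min_{x\in\mathcal C}f(x),\qquad \mathcal C:=\arg\min g. \tag{1.1}$$

Its solution set $\mathcal S$ is assumed to be nonempty, its optimal value is denoted by $\bar f$, and $g$ is normalized so that $\min g=0$.

Penalty methods for (1.1) have developed as follows. In 2010, Attouch and Czarnecki [3] studied a continuous-time penalized system under an integrability condition on the Fenchel conjugate of $g$. The discrete form of this condition appeared in [4]. In 2012, Peypouquet [13] proved weak convergence of the *diagonal gradient scheme* (**DGS**). Forward-backward versions were treated by Noun and Peypouquet [12] in 2013 and by Czarnecki, Noun and Peypouquet [10] in 2016, and an inertial version by Boţ, Csetnek and Nimana [8] in 2018. In 2021, Artsawang and Ungchittrakool [1] added an extrapolation step to (**DGS**) and proved the theorem considered here. In 2025, Boţ et al. [6] obtained weak convergence and rates for polynomial parameters through a time-weighted energy. Recent extensions to monotone inclusions [7, 14] also rely on energy estimates.

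We next fix the tools from convex analysis that will be used (see [5]). The *Fenchel conjugate* of $g$ and the *support function* of $\mathcal C$ are

$$g^*(v)=\sup_{x\in\mathcal H}\{\langle v,x\rangle-g(x)\},\qquad \sigma_{\mathcal C}(v)=\sup_{c\in\mathcal C}\langle v,c\rangle .$$

Since $g$ vanishes on $\mathcal C$, we have $g^*\ge\sigma_{\mathcal C}$. The *normal cone* at $z\in\mathcal C$ is $N_{\mathcal C}(z)=\{v:\sigma_{\mathcal C}(v)=\langle v,z\rangle\}$, and $\mathbf{Ran}(N_{\mathcal C})$ is the union of these cones. Continuous convex functions are weakly lower semicontinuous. If $h:\mathcal H\to\mathbb R$ has an $L$-Lipschitz gradient, the Descent Lemma [5, Theorem 18.15] states that

$$h(w+u)\le h(w)+\langle\nabla h(w),u\rangle+\frac L2\|u\|^2\quad\text{for all } w,u\in\mathcal H. \tag{1.2}$$

In particular, for every $t>0$,

$$h\big(w-t\nabla h(w)\big)\le h(w)-t\Big(1-\frac{tL}{2}\Big)\|\nabla h(w)\|^2. \tag{1.3}$$

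Given positive sequences $\{\lambda_n\}$, $\{\beta_n\}$ and a sequence $\{\alpha_n\}\subseteq(0,1)$, the algorithm of [1] is

$$(\mathbf{RGPA})\quad\begin{cases}x_1\in\mathcal H;\\ y_n=x_n-\lambda_n\nabla f(x_n)-\lambda_n\beta_n\nabla g(x_n);\\ x_{n+1}=y_n+\alpha_n(y_n-x_n),\qquad n\ge1.\end{cases}$$

Put $\Omega_n:=f+\beta_ng$ and $L_n:=L_f+\beta_nL_g$, so that $\nabla\Omega_n$ is $L_n$-Lipschitz. Eliminating $y_n$ gives

$$x_{n+1}=x_n-s_n\nabla\Omega_n(x_n) \tag{1.4}$$

with $s_n:=(1+\alpha_n)\lambda_n$. Thus (**RGPA**) is (**DGS**) with step sizes $s_n$.

The main theorem of [1], stated there after Proposition 3.7, says that under **Assumption A** below, $\{x_n\}$ converges weakly to a point of $\mathcal S$ and $f(x_n)\to\bar f$. We prove it in full, using only the facts above and Opial's lemma. The idea is to view (1.4) as a gradient step on a *nonnegative* function $h_n=\Omega_n+\text{constant}$ that is small on $\mathcal S$. A single inequality then gives both the convergence of $\|x_n-z\|$ for $z\in\mathcal S$ and the summability of $s_nh_n(x_n)$, and this one series controls everything else. Inequalities of this kind come from online and stochastic optimization [2, 9, 15]. The contribution of this paper is the proof rather than the statement, and Section 4 specifies what is borrowed.

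## 2. The Hypotheses

The hypotheses of [1] are the following.

**Assumption A**

(I) $\inf f>-\infty$;

(II) For some $K>0$ and all $n\ge1$,
$$\beta_{n+1}-\beta_n\le K\lambda_{n+1}\beta_{n+1},\qquad \frac{L_n}{2}-\frac1{2\lambda_n}\le-K,\qquad \frac{\alpha_n^2-1}{2\lambda_n}+(1+\alpha_n)^2K<0;$$

(III) $\{\alpha_n\}\in l^2\setminus l^1$, $\sum_{n}\lambda_n=+\infty$ and $\liminf_{n}\lambda_n\beta_n>0$;

(IV) $\sum_{n}\lambda_n\beta_n\big[g^*(p/\beta_n)-\sigma_{\mathcal C}(p/\beta_n)\big]<+\infty$ for every $p\in\mathbf{Ran}(N_{\mathcal C})$.

Our proof uses only the following conditions on the positive sequences $\{s_n\}$ and $\{\beta_n\}$ in (1.4).

**Assumption B**

(B1) $\limsup_{n}s_nL_n<2$;

(B2) $\beta_{n+1}-\beta_n\le Ks_{n+1}\beta_{n+1}$ for some $K>0$ and all $n\ge1$;

(B3) $\sum_{n}s_n=+\infty$ and $\liminf_{n}s_n\beta_n>0$;

(B4) $\sum_{n}s_n\beta_n\big[g^*(p/\beta_n)-\sigma_{\mathcal C}(p/\beta_n)\big]<+\infty$ for every $p\in\mathbf{Ran}(N_{\mathcal C})$.

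**Remark 2.1.** **Assumption A** implies **Assumption B** for $s_n=(1+\alpha_n)\lambda_n$. Indeed, the second inequality in (II) gives $\lambda_nL_n\le1$ and (III) gives $\alpha_n\to0$, so $\limsup_n s_nL_n\le1$. Conditions (B2)–(B4) follow from (II)–(IV), because $\lambda_n\le s_n\le2\lambda_n$ and $g^*\ge\sigma_{\mathcal C}$.

**Remark 2.2.** The inequality in (B1) has to be strict. Take $\mathcal H=\mathbb R$, $f(x)=g(x)=x^2/2$, $\beta_n=n$ and $s_n=2/(n+1)$. Then (B2) and (B3) hold, and the series in (B4) equals $\sum_n p^2/(n(n+1))<+\infty$. However, $s_nL_n=2$ and (1.4) reads $x_{n+1}=-x_n$.

## 3. Convergence analysis

Two lemmas precede the theorem. The first shifts $\Omega_n$ so that it becomes nonnegative, with half of the penalty to spare.

**Lemma 3.1.** *Suppose that* (B4) *holds. Then there are numbers $\varepsilon_n\ge0$ with $\sum_n s_n\varepsilon_n<+\infty$ such that the functions $h_n:=\Omega_n-\bar f+\varepsilon_n$ satisfy*

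$$h_n\ge\frac{\beta_n}{2}\,g\ge0\ \text{ on }\mathcal H,\qquad h_n=\varepsilon_n\ \text{ on }\mathcal S. \tag{3.1}$$

*Proof.* Fix $z\in\mathcal S$ and put $p:=-2\nabla f(z)$. Since $z$ minimizes $f$ on $\mathcal C$, we have $p\in N_{\mathcal C}(z)$. Define
$$\varepsilon_n:=\frac{\beta_n}{2}\big[g^*(p/\beta_n)-\sigma_{\mathcal C}(p/\beta_n)\big]\ge0 .$$
Then $\sum_n s_n\varepsilon_n<+\infty$ by (B4). For every $x\in\mathcal H$, convexity gives $\bar f-f(x)\le\frac12\langle p,x-z\rangle$, so
$$\bar f-f(x)-\frac{\beta_n}{2}g(x)\le\frac{\beta_n}{2}\Big[\Big\langle\frac p{\beta_n},x\Big\rangle-g(x)-\Big\langle\frac p{\beta_n},z\Big\rangle\Big]\le\varepsilon_n .$$
This is the first part of (3.1). The second holds because $\Omega_n=\bar f$ on $\mathcal S$. □

The second lemma concerns one gradient step on a nonnegative function.

**Lemma 3.2.** *Let $h:\mathcal H\to[0,+\infty)$ be convex with an $L$-Lipschitz gradient, where $L>0$. Let $\rho\in(0,1)$ and $0<s\le2\rho/L$. Then for all $x,z\in\mathcal H$, the point $x^+:=x-s\nabla h(x)$ satisfies*

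$$\|x^+-z\|^2+2(1-\rho)\,s\,h(x)\le\|x-z\|^2+\frac{2s}{1-\rho}\,h(z). \tag{3.2}$$

*Proof.* Put $u:=\frac s2\nabla h(x)$. Expanding the square and using the convexity of $h$, we get

$$\|x^+-z\|^2-\|x-z\|^2=2s\,\langle\nabla h(x),z+u-x\rangle\le2s\,\big[h(z+u)-h(x)\big]. \tag{3.3}$$

Since $h\ge0$, inequality (1.3) with $t=1/L$ gives $\|\nabla h(w)\|\le\sqrt{2Lh(w)}$ for every $w$. In particular, $\|u\|\le\rho\sqrt{2h(x)/L}$. Hence (1.2) and the Cauchy–Schwarz inequality yield
$$h(z+u)\le h(z)+\|\nabla h(z)\|\,\|u\|+\frac L2\|u\|^2\le\Big(\sqrt{h(z)}+\rho\sqrt{h(x)}\Big)^2\le\frac{h(z)}{1-\rho}+\rho\,h(x).$$
The last step is the convexity of $t\mapsto t^2$ with weights $1-\rho$ and $\rho$. Substituting this bound into (3.3) proves (3.2). □

Weak convergence will come from the usual criterion.

**Proposition 3.3** (Opial's lemma, see [5]). *Let $\mathcal D\subseteq\mathcal H$ be nonempty and let $\{x_n\}\subseteq\mathcal H$. If $\{\|x_n-z\|\}$ converges for each $z\in\mathcal D$ and all weak sequential cluster points of $\{x_n\}$ belong to $\mathcal D$, then $\{x_n\}$ has a weak limit in $\mathcal D$.*

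**Theorem 3.4.** *Let $f$ and $g$ be as in Section 1, let $\{x_n\}$ satisfy* (1.4), *and suppose that* **Assumption B** *holds. Then $\{x_n\}$ converges weakly to a point of $\mathcal S$, and $f(x_n)\to\bar f$. In particular, both conclusions hold for* (**RGPA**) *under* **Assumption A**.

*Proof.* We use the following observation twice.

$(\ast)$ If $a_{n+1}\le a_n+b_n$ for all large $n$, where $b_n\ge0$ and $\sum_n b_n<+\infty$, then $\{a_n\}$ has a limit in $[-\infty,+\infty)$.

It holds because $a_n+\sum_{k\ge n}b_k$ is eventually nonincreasing.

By (B1), there are $\rho\in(0,1)$ and $N$ such that $s_nL_n\le2\rho$ for $n\ge N$. Take $h_n$ and $\varepsilon_n$ from Lemma 3.1 and set

$$r_n:=s_nh_n(x_n)\ge\tfrac12s_n\beta_n\,g(x_n)\ge0. \tag{3.4}$$

Since $\nabla h_n=\nabla\Omega_n$, Lemma 3.2 gives, for every $z\in\mathcal S$ and $n\ge N$,

$$\|x_{n+1}-z\|^2+2(1-\rho)\,r_n\le\|x_n-z\|^2+\frac{2s_n\varepsilon_n}{1-\rho}. \tag{3.5}$$

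Thus $\{\|x_n-z\|\}$ converges by $(\ast)$, and summing (3.5) shows that $\sum_n r_n<+\infty$. By (3.4) and (B3), it follows that

$$g(x_n)\to0\qquad\text{and}\qquad\liminf_{n\to\infty}h_n(x_n)=0. \tag{3.6}$$

For $n\ge N$, inequality (1.3) gives $\Omega_n(x_{n+1})\le\Omega_n(x_n)$. Together with (B2) and (3.4), this yields

$$\Omega_{n+1}(x_{n+1})=\Omega_n(x_{n+1})+(\beta_{n+1}-\beta_n)\,g(x_{n+1})\le\Omega_n(x_n)+2Kr_{n+1}. \tag{3.7}$$

By $(\ast)$, the sequence $\{\Omega_n(x_n)\}$ has a limit in $[-\infty,+\infty)$. Since $f\le\Omega_n\le\bar f+h_n$, we obtain from (3.6) that

$$\limsup_{n\to\infty}f(x_n)\le\lim_{n\to\infty}\Omega_n(x_n)\le\bar f. \tag{3.8}$$

By (3.6), (3.8) and weak lower semicontinuity, every weak sequential cluster point $\bar x$ of $\{x_n\}$ satisfies $g(\bar x)=0$ and $f(\bar x)\le\bar f$, so $\bar x\in\mathcal S$. By Proposition 3.3, $\{x_n\}$ converges weakly to some $x_\infty\in\mathcal S$. Then $\bar f=f(x_\infty)\le\liminf_nf(x_n)$, which with (3.8) gives $f(x_n)\to\bar f$. The assertion on (**RGPA**) follows from Remark 2.1. □

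## 4. Comparison with earlier proofs

**What is removed.** The distance estimate of [1, Lemma 3.1] contains the error $(1+\alpha_n)^2\|y_n-x_n\|^2$, and the value estimate of [1, Lemma 3.2] contains the error $(\beta_{n+1}-\beta_n)g(x_{n+1})$. Each error is controlled by the other estimate. For this reason the two are merged, in the manner of [8, 13], into the energy
$$\Lambda_n=f(x_n)+\big(1-(1+\alpha_n)K\lambda_n\big)\beta_ng(x_n)+K\|x_n-z\|^2 .$$
One must then show that $\Lambda_n$ almost decreases, bound it from below, deduce $\sum_n\|y_n-x_n\|^2<+\infty$, and recover the convergence of its separate parts [1, Lemmas 3.3 and 3.5]. A second distance estimate is needed to bound the limit of $\Omega_n(x_n)$ [1, Lemma 3.6].

In (3.5), the error does not depend on the iterates and is known in advance to be summable, so all of these steps disappear. The proof also makes no use of condition (I), of the third inequality in (II), or of any property of $\{\alpha_n\}\subseteq(0,1)$ other than $\alpha_n\to0$.

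The proof of [6, Theorem 2.3] likewise merges values and distances. It recovers the convergence of the distances by subtracting two energies with different parameters. It yields rates and allows nonsmooth terms, which we do not consider, but it is carried out for polynomial parameter sequences only.

Theorem 3.4 itself can also be deduced from the longer analysis in [10, Theorem 3 and Corollary 10], which treats a more general splitting scheme and assumes $\sum_n s_n^2<+\infty$ when $f$ is not affine. Indeed, if $g\not\equiv0$, there is a nonzero $p\in\mathbf{Ran}(N_{\mathcal C})$, and (1.2) bounds the bracket in (B4) from below by $\|p\|^2/(2L_g\beta_n^2)$. Hence $\sum_n s_n/\beta_n<+\infty$, and (B1) gives $\sum_n s_n^2<+\infty$. If $g\equiv0$, then (1.4) is the classical gradient method. Section 3 needs neither square summability of the steps nor this case distinction.

**What is borrowed.** Lemma 3.1 is the standard use of the Attouch–Czarnecki condition [3, 4]; compare [1, (3.6)] and [6, (13)]. The use of (B2) in (3.7) and the final appeal to Opial's lemma follow [1, 10, 13].

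Lemma 3.2 is a variant of the small-loss estimate of Srebro, Sridharan and Tewari [15], which rests on bounding $\|\nabla h\|^2$ by a multiple of $h$. That argument gives the factor $1-sL$ in place of $1-\rho$ on the left of (3.2). This is not enough here, because **Assumption A** allows $s_nL_n\to1$. Bounds for stochastic gradient descent with steps up to $2/L$ are proved in [2, 9]. In [2] they come from the sharpened gradient inequality for smooth convex functions [11, Theorem 2.1.5]. We apply convexity at the shifted point $z+\frac s2\nabla h(x)$ instead, a device similar to the one in the usual proof of that inequality.

## 5. Conclusions

We have proved the weak convergence of (**RGPA**) and the convergence of its objective values under the hypotheses of [1]. The same proof covers the scheme (1.4) under **Assumption B**. Once the penalized functions are shifted to be nonnegative, the analysis consists of two recursions used one after the other: (3.5) for the distances and (3.7) for the values.
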